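# Learning Monotone DNF Formulas of Small Breadth or Small Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the learning of monotone DNF formulas from uniformly distributed positive examples, with hypotheses that accept no negative example. Sakai and Maruoka learned $k$-term formulas in this model in time polynomial in $n$, $2^k$, $1/\epsilon$ and $\ln(1/\delta)$. We give an algorithm polynomial in $n$, $k$, $2^b$, $1/\epsilon$ and $\ln(1/\delta)$. Here the breadth $b\le k$ is the size of the largest set of terms in which each has a variable that the others lack. Thus formulas with polynomially many terms and breadth $O(\log n)$ are learnable in polynomial time, and this bound on the breadth is best possible. A second algorithm needs no bound on the breadth. It runs in time $m^{O(\log\log m)}\,\mathrm{poly}(n,1/\epsilon,\ln(1/\delta))$ when the real polynomial of the monotone target has at most $m$ monomials.

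## 1 Introduction

Whether disjunctive normal form (DNF) formulas can be learned from random examples in polynomial time has been open since Valiant [18] introduced PAC learning. The question is open even for monotone formulas under the uniform distribution, although statistical query algorithms have recently been ruled out in that case [7]. It is therefore natural to ask which monotone formulas can be learned efficiently.

Sakai and Maruoka [15], building on Ohguro and Maruoka [14], showed that monotone formulas with $k$ terms ($k$-term MDNF) are learnable in time polynomial in $n$, $2^k$, $1/\epsilon$ and $\ln(1/\delta)$. This is polynomial time for $k=O(\log n)$. Their guarantee is strong: only positive examples are used, the error is measured among the positive examples however rare these are, and the hypothesis is a $k$-term formula that implies the target. For fixed $k$, such a guarantee is also known without monotonicity [9].

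Other results allow more terms but give a weaker guarantee. From labeled uniform examples, DNF is learnable in time $n^{O(\log(k/\epsilon))}$ [19]. Monotone formulas with $2^{O(\sqrt{\log n})}$ terms are learnable in polynomial time for constant $\epsilon$ [17], and $k$-term MDNF in time $\tilde O(n(k\log(k/\epsilon))^{O(\log(k/\epsilon))})$ [6]. Monotone functions with decision trees of size $s$ are learnable in time $\mathrm{poly}(n,s^{1/\epsilon^2})$ [13] and in time $\tilde O(n^2)(s/\epsilon)^{O(\log((\log s)/\epsilon))}$ [2]. From positive examples, the uniform distribution on the satisfying assignments of a DNF is learnable in time $n^{O(\log(k/\epsilon))}$ [5]. All of these algorithms may err on both sides.

In this paper we keep the guarantee of [15] and enlarge the class. In that model a disjunction of $k$ variables already requires $2^{\Omega(k)}$ examples, so the exponential factor cannot simply be removed. We show that it can be charged to parameters much smaller than the number of terms.

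Our first result replaces $2^k$ by $2^b$, where $b\le k$ is the breadth. It contains the theorem of [15], and it gives polynomial time for polynomially many terms when $b=O(\log n)$. Our second result concerns the number $m<2^k$ of monomials in the real polynomial of the target. It gives polynomial time for $m\le n^{O(1/\log\log n)}$, whatever the breadth. Terms may have any length, and the time is polynomial in $1/\epsilon$. None of the bounds quoted above is polynomial on either class.

Like [14, 15], we use restrictions that set variables to 0. Waiting for examples that obey such a restriction costs a factor of at least 2 for each variable. The first algorithm limits this cost by releasing variables that later choices have made unnecessary. The second computes the effect of a long restriction from low-order moments.

Section 2 gives the model and notation. Section 3 states the results and describes the algorithms, and Section 4 contains the proofs.

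## 2 Preliminaries

We identify variables with elements of $[n]=\{1,\dots,n\}$, and both vectors and monotone terms with subsets of $[n]$. For a monotone function $h$, let $\mathrm{Term}(h)$ be the family of minimal sets on which $h$ is 1. A *clause* of a nonconstant $h$ is a minimal set that meets every term. Let $\mu(h)$ be the fraction of vectors on which $h$ is 1. We write $\log$ for the logarithm to base 2.

The target $f$ is monotone and not identically 0. The oracle POS() returns independent uniform elements of $f^{-1}(1)$, and $v$ denotes such an element. The *weight* of a term $t$ of $f$ is $w(t)=\Pr[t\subseteq v]=2^{-|t|}/\mu(f)$.

**Definition 1** A class of monotone functions with at most $k$ terms is *learnable* in a given time if there is an algorithm with the following property. Given POS(), $n$, the parameters of the class and $\epsilon,\delta\in(0,1)$, it halts within that time. With probability at least $1-\delta$, it outputs a monotone formula $g$ with at most $k$ terms such that $g\le f$ and $\Pr[g(v)=0]<\epsilon$.

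For $k$-term MDNF this is the definition of [15]. Our algorithms achieve the stronger condition $\mathrm{Term}(g)\subseteq\mathrm{Term}(f)$.

A set $A$ of variables is *irredundant* if for every $a\in A$ some term $t$ of $f$ has $t\cap A=\{a\}$. The *breadth* of $f$ is the largest size of an irredundant set. Equivalently, it is the size of the largest set of terms in which each has a variable that the others lack. This is the usual breadth of the semilattice of unions of terms. It is at most the number of terms and at most the number of relevant variables, and deleting terms does not increase it.

Write $f=\sum_U c_U\prod_{i\in U}x_i$ over the reals. The sets $U$ with $c_U\ne0$ are the *monomials* of $f$, and their number $m$ is its *sparsity*. Every term is a monomial. By inclusion and exclusion every monomial is a union of terms, so a function with exactly $k$ terms has $k\le m<2^k$.

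The *traces* of $f$ on a set $B$ are $\emptyset$ and the sets $U\cap B$ with $U$ a monomial. The *dimension* of $f$ is the largest size of a set $B$ all of whose subsets are traces on $B$. It is at most $\log(m+1)$. It is also at most the breadth, because if $\{a\}$ is a trace on $B$, then some term meets $B$ exactly in $a$. By Sauer's lemma [16], a function of dimension at most $d$ has at most $(|B|+1)^d$ traces on $B$.

Let $h_A$ be $h$ with the variables of $A$ set to 0. Its terms are the terms of $h$ disjoint from $A$. For $h\not\equiv0$ put
$$\omega_h(A)=\mu(h_A)/\mu(h),\qquad \Delta_h(A,i)=\omega_h(A)-\omega_h(A\cup\{i\})\ge0 .$$
We omit the subscript when $h=f$. Note that
$$\omega(A)=2^{|A|}\Pr[v\cap A=\emptyset].\tag{1}$$

A *restriction* $\rho=(T,Z)$ sets the variables of $T$ to 1 and those of $Z$ to 0, and leaves the others *free*. We write $f^\rho$ for the resulting subfunction, and also use $\rho$ for the event that $v$ agrees with $\rho$. Given this event, the free coordinates of $v$ are those of a uniform positive example of $f^\rho$.

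We use two known lemmas. The first follows from Hoeffding's inequality, by estimating numerator and denominator within $p\eta/4$.

**Lemma 2.1** Let $\psi$ take values in $[-1,1]$, and let $E$ be an event with $\Pr[E]\ge p$. Then $\mathbf E[\psi(v)\mid E]$ can be estimated within $\eta\le 1$, with failure probability $\delta'$, from $O((p\eta)^{-2}\ln(2/\delta'))$ examples.

**Lemma 2.2 ([12])** Suppose a decision tree computes $h$ and makes at most $Q$ queries on average on a uniform input $x$. Then for some $i$, flipping $x_i$ changes $h(x)$ with probability at least $4\mu(h)(1-\mu(h))/Q$.

## 3 Results

Our main results are the following two theorems.

**Theorem 3.1** The class of $k$-term MDNF formulas of breadth at most $b$ is learnable in time polynomial in $n$, $k$, $2^b$, $1/\epsilon$ and $\ln(1/\delta)$.

**Theorem 3.2** Let $d\ge2$.

(a) Monotone functions with fewer than $2^d$ monomials are learnable in time $2^{O(d\log d)}\,\mathrm{poly}(n,1/\epsilon,\ln(1/\delta))$.

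(b) Monotone functions with at most $2^d$ terms and dimension at most $d$ are learnable in time $2^{O(d\log^2 d)}\,\mathrm{poly}(n,1/\epsilon,\ln(1/\delta))$.

The theorem of [15] is the case $b=k$ of Theorem 3.1. In both theorems the hypothesis consists of terms of the target. It therefore inherits the bounds on size and breadth, though not necessarily those on sparsity and dimension.

An elementary lower bound shows that exponential dependence on $b$ and $d$ is necessary.

**Proposition 3.3** Let $1\le b\le k$ and $n\ge4b\log(4k)$. Learning the disjunctions of $b$ variables by $k$-term hypotheses in the sense of Definition 1, with $\epsilon=1/2$ and $\delta=1/4$, requires at least $2^{b-1}$ examples.

These targets have $b$ terms, breadth $b$, dimension $b$ and $2^b-1$ monomials. We do not know whether the logarithmic factors in the exponents of Theorem 3.2 can be removed.

**Corollary 3.4** Fix $c\ge1$. The $n^c$-term MDNF formulas of breadth at most $b(n)$ are learnable in polynomial time if and only if $b(n)=O(\log n)$. Monotone functions of sparsity $n^{O(1/\log\log n)}$ are learnable in polynomial time.

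For the "only if" part, apply Proposition 3.3 with $b=\min\{b(n),\lfloor\log^2n\rfloor\}$.

The two classes are incomparable, as the following examples show.

- Split the variables into $b$ ordered blocks, and take any terms that are unions of one prefix from each block and have a common length. Among any of these terms, at most $b$ cover the union: for each block, take one with the longest prefix. So the breadth is at most $b$, however many terms there are. A disjunction of $b/2$ two-block formulas on disjoint variables, with $s$ terms each, has breadth at most $b$ and at least $s^{b/2}$ monomials.
- The monotone address function has $2a$ address bits. It outputs their majority, and on a tie it outputs a data bit named by the address. Its decision tree depth is at most $2a+1$, so it has at most $3^{2a+1}$ monomials. Its $\binom{2a}{a}$ data bits form an irredundant set.

We now outline the algorithms. With membership queries, a positive example can be shrunk to a term by deleting one variable at a time [1, 18]. Algorithm LEARN1 in Figure 1 simulates these queries. A typical positive example contains no term of very small weight, so each of its subsets $X$ contains either a heavy term or no term at all.

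To tell these cases apart, MEMBER sets variables outside $X$ to 0 for as long as this noticeably lowers $\omega$. When $b+1$ variables have been set, one of them is redundant and can be released. The procedure may thus run for many rounds without ever conditioning on more than $b+1$ variables.

```
Algorithm LEARN1
  λ ← ε/(2k);  θ ← λ/(8k);  τ ← θ/(2^(b+2) k)
  repeat L = ⌈(12/λ) ln((k+1)/δ)⌉ times            (one trial)
     X ← POS()
     for each i in X: if MEMBER(X−{i}) then X ← X−{i}
     record X
  output the disjunction of the sets recorded at least λL/2 times

procedure MEMBER(X)
  A ← ∅
  repeat
     estimate Δ(A,i) within τ/8 for every i outside X ∪ A
     if all estimates are below 7τ/8 then
        estimate ω(A) within θ/4
        return true if this estimate exceeds θ/2, and false otherwise
     add to A an i whose estimate is at least 7τ/8
     if |A| = b+1 then
        estimate Δ(A−{a},a) within τ/8 for every a in A
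        delete from A an a with the least estimate
```

Figure 1: Algorithm LEARN1

When the breadth is large, there may be no variable to release. Algorithm LEARN2 in Figure 2 instead builds a term from below. Procedure COVER greedily finds a small set that meets every heavy term of the current subfunction, and the search branches on which of its variables belongs to the term sought. Variables that are almost always 1 are handled by a cheaper binary split, which is what allows long terms.

The sets built by COVER are too large for (1) to be useful. Their values $\omega_h$ are obtained from the linear program of Fact 4.7.

```
Algorithm LEARN2
  k ← 2^d;  θ ← ε/(4k²);  σ ← θ/(2^d d²);  g ← 0
  while an estimate of Pr[g(v)=0] within ε/4 is at least 3ε/4 do
     T ← SEARCH(g)
     for each i in T: if COVER(T−{i}, ∅) = ∅ then T ← T−{i}
     add the term T to g
  output g

procedure SEARCH(g)
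  explore the tree with root (∅,∅,0); at a node (T,Z,ℓ), with ρ = (T,Z):
  1. estimate q = Pr[g(v)=0 and ρ] within θ/2;
     discard the node if the estimate is below 3θ/2
  2. A ← COVER(T,Z); if A = ∅, end the search and return T
  3. estimate p_i = Pr[i ∉ v | g(v)=0 and ρ] within 1/16 for every free i;
     if some estimate is at most 3/16, take one such i and
     create the children (T∪{i},Z,ℓ) and (T,Z∪{i},ℓ)
  4. otherwise, if ℓ < 6d, create a child (T∪{i},Z,ℓ+1) for each i in A

procedure COVER(T,Z)           (h is the subfunction of f given by (T,Z))
  A ← ∅
  repeat
     estimate Δ_h(A,i) within σ/4 for every free i outside A, by Fact 4.7
     if all estimates are below 3σ/4 then return A
     add to A an i with the greatest estimate
```

Figure 2: Algorithm LEARN2

Several ideas in the analysis of LEARN2 come from elsewhere. The relation between sparsity, short clauses and decision trees with few 0-answers goes back to Lovász and Saks [10]; see also [8]. Lemma 2.2 is used to analyze greedy choices of influential variables in [3]. Fact 4.6 is a weighted form of the halving argument used in population recovery [20]. Moments of logarithmic order identify mixtures of subcubes in [4], and a single weight is recovered by a linear program in [11]. In our setting the weights have both signs, and their support is never determined.

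## 4 Correctness

Lemma 4.1 proves Theorem 3.1. Theorem 3.2 follows from Lemma 4.4, which shows correctness, and Lemma 4.10, which bounds the time. An estimate is *accurate* if it lies within the requested tolerance.

**Lemma 4.1** Let $f$ have at most $k$ terms and breadth at most $b$. LEARN1 can be run in time polynomial in $n,k,2^b,1/\epsilon$ and $\ln(1/\delta)$ so that, with probability at least $1-\delta$, its output satisfies $\mathrm{Term}(g)\subseteq\mathrm{Term}(f)$ and $\Pr[g(v)=0]<\epsilon$.

The proof rests on two facts about such a target.

**Fact 4.2** If $t$ is a term of $f$ disjoint from $A$ and $i\in t$, then $\Delta(A,i)\ge2^{-b}w(t)$.

**Proof:** No term lies inside $t-\{i\}$, so $([n]-t)\cup\{i\}$ meets every term of $f_A$. It therefore contains a clause $C$ of $f_A$, and $C\cap t=\{i\}$. By minimality $C$ is irredundant, so $|C|\le b$.

Every vector $x$ with $t\subseteq x$ and $x\cap C=\{i\}$ has $f_A(x)=1$ and $f_{A\cup\{i\}}(x)=0$. These vectors form a fraction at least $2^{-|t|-b}$ of all vectors. Since $f_{A\cup\{i\}}\le f_A$, dividing by $\mu(f)$ gives the claim. □

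**Fact 4.3** If its estimates are accurate, MEMBER($X$) halts within $2/\tau+1$ rounds. It returns true if $X$ contains a term of weight at least $\theta$, and false if $X$ contains no term.

**Proof:** Adding $i$ lowers $\omega(A)$ by at least $3\tau/4$. If then $|A|=b+1$, the set $A$ is not irredundant. So for some $a\in A$, every term containing $a$ also meets $A-\{a\}$, which means $\Delta(A-\{a\},a)=0$. The least estimate is thus at most $\tau/8$, and the deletion raises $\omega(A)$ by at most $\tau/4$. Hence every round but the last lowers $\omega(A)\in[0,1]$ by at least $\tau/2$. This bounds the number of rounds.

The set $A$ is always disjoint from $X$. If $X$ contains a term of weight at least $\theta$, then $\omega(A)\ge\theta$, and the answer is true.

Suppose $X$ contains no term. In the last round, every term $t$ of $f_A$ has a variable $i\notin X\cup A$, and $\Delta(A,i)<\tau$. By Fact 4.2, $w(t)<2^b\tau=\theta/(4k)$. Summing over these terms gives $\omega(A)\le\theta/4$, and the answer is false. □

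**Proof of Lemma 4.1:** Cut off each call of MEMBER after $2/\tau+1$ rounds, with an arbitrary answer. A trial then makes polynomially many estimates, each involving $\omega$ on sets of size at most $b+1$. By (1) and Lemma 2.1, polynomial time suffices to make all estimates of a trial accurate with probability at least $1-\lambda/8$. This gives the time bound.

Call a trial *good* if its estimates are accurate and its example contains no term of weight below $\theta$. A trial is bad with probability at most $\lambda/8+k\theta=\lambda/4$. In a good trial, Fact 4.3 shows that MEMBER evaluates $f$ correctly on every subset it is given. The recorded set is then a term of $f$ contained in the example.

For a term $t$, let $\pi_t$ be the probability that a trial is good and records $t$. By the Chernoff bounds, the probability of $\lambda L/2$ or more bad trials is at most $e^{-\lambda L/12}$. A given term with $\pi_t\ge\lambda$ is recorded fewer than $\lambda L/2$ times with probability at most $e^{-\lambda L/8}$. So with probability at least $1-\delta$, the output $g$ contains only terms of $f$, and contains all those with $\pi_t\ge\lambda$.

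Fix such a $g$ and consider one more trial, with example $v$. If $g(v)=0$, the trial is bad or records a term with $\pi_t<\lambda$. Therefore $\Pr[g(v)=0]\le\lambda/4+k\lambda<\epsilon$. □

We turn to Theorem 3.2. From now on $k,\theta,\sigma$ are as in Figure 2. In both cases of the theorem, $f$ has at most $k=2^d$ terms and dimension at most $d$. Put
$$N=\lceil3d^2\ln(2^{d+1}/\sigma)\rceil+1,\qquad 
D=\begin{cases}d&\text{in case (a),}\\ \lceil d\log(N+2)\rceil&\text{in case (b),}\end{cases}\qquad \Lambda=2\,(8(N+1))^D .$$

Every monomial of $f^{(T,Z)}$ has the form $U-T$ for a monomial $U$ of $f$. Hence every subfunction has dimension at most $d$, and has at most $2^D$ traces on any set of at most $N+1$ variables. Restrictions also do not increase the number of terms.

**Lemma 4.4** If its estimates are accurate, LEARN2 halts after at most $k$ iterations with $\mathrm{Term}(g)\subseteq\mathrm{Term}(f)$ and $\Pr[g(v)=0]<\epsilon$.

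We prepare the proof with five facts.

**Fact 4.5** Let $h$ be a nonconstant subfunction of $f$, and let $\mu=\mu(h)$. Then $1-\mu\ge2^{-d}$, and some $i$ satisfies $\mu-\mu(h_{\{i\}})\ge\mu(1-\mu)/d^2$.

**Proof:** Let $C$ be a clause of $h$. Setting all variables outside $C$ to 1 leaves the function $1-\prod_{i\in C}(1-x_i)$, which has every nonempty subset of $C$ as a monomial. So $|C|\le d$. Since $h$ vanishes on vectors disjoint from $C$, we get $1-\mu\ge2^{-d}$.

Build a decision tree for $h$ as follows. At a nonconstant subfunction, take a clause and query a variable of it that lies in at least a $1/d$ fraction of the terms. The answer 0 removes these terms, and the answer 1 does not increase the number of terms. So a path has at most $1+d\ln k\le d^2$ answers 0.

On a uniform input each query is answered 0 with probability $1/2$, so the average number of queries is at most $2d^2$. As $h$ is monotone, flipping $x_i$ changes it with probability $2(\mu-\mu(h_{\{i\}}))$. Now apply Lemma 2.2. □

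For the next two facts, fix $B$ with $1\le|B|\le N+1$, and let $\mathcal S=\{S\subseteq B:|S|\le D\}$. Note that $|\mathcal S|\le\Lambda$. For $P\subseteq B$, define $e_P\in\mathbb R^{\mathcal S}$ by $e_P(S)=1$ if $S\subseteq P$, and $e_P(S)=0$ otherwise.

**Fact 4.6** Let $\mathcal P$ be a family of at most $2^D$ subsets of $B$. For all real numbers $\beta_P$,
$$\sum_{P\in\mathcal P}|\beta_P|\le\Lambda\,\Big\|\sum_{P\in\mathcal P}\beta_Pe_P\Big\|_\infty .$$

**Proof:** Assume $\beta\ne0$, and call $|\beta_P|$ the mass of $P$. Starting from $\mathcal P$, we split the current family until one set carries at least $3/4$ of its mass $W$.

Suppose no set does. Let $P^*$ consist of the variables that lie in sets of total mass greater than $W/2$. The sets other than $P^*$ have mass greater than $W/4$. So for some $i\in B$, the sets that differ from $P^*$ at $i$ have mass greater than $W/(4|B|)$. The sets that agree with $P^*$ at $i$ have mass at least $W/2$. Keep a part containing at most half of the sets.

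The process stops after at most $D$ splits. The final family is $\mathcal Q=\{P\in\mathcal P:X\subseteq P,\ P\cap Y=\emptyset\}$ for disjoint $X,Y$ with $|X|+|Y|\le D$. Its mass is at least $(4|B|)^{-D}\|\beta\|_1$, and one set carries at least $3/4$ of it. With $y=\sum_P\beta_Pe_P$, inclusion and exclusion gives
$$\tfrac12(4|B|)^{-D}\|\beta\|_1\le\Big|\sum_{P\in\mathcal Q}\beta_P\Big|=\Big|\sum_{Y'\subseteq Y}(-1)^{|Y'|}y(X\cup Y')\Big|\le2^D\|y\|_\infty .\qquad\square$$

**Fact 4.7** Let $\Pr[\rho]\ge\theta$, let $h=f^\rho$, and let $B$ consist of free variables. Then $\omega_h(B)$ can be estimated within $\sigma/8$, with failure probability $\delta'$, in time polynomial in $n,\Lambda,1/\sigma$ and $\ln(1/\delta')$.

**Proof:** Write $h=\sum_Uc_U\prod_{i\in U}x_i$, and let $\mathcal P$ be its family of traces on $B$. For $P\in\mathcal P$ put
$$\alpha_P=\frac1{\mu(h)}\sum_{U:\,U\cap B=P}c_U2^{-|U|}.$$
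Then $\alpha_\emptyset=\omega_h(B)$.

Let $\chi_S(x)=\prod_{i\in S}(2x_i-1)$. For uniform $x$, the mean of $\chi_S(x)\prod_{i\in U}x_i$ is $2^{-|U|}$ if $S\subseteq U$, and 0 otherwise. Hence $\mathbf E[\chi_S(v)\mid\rho]=\sum_{P\supseteq S}\alpha_P$ for all $S\subseteq B$. It follows that the matrix $M(S,S')=\mathbf E[\chi_{S\cup S'}(v)\mid\rho]$, indexed by $\mathcal S$, satisfies
$$M=\sum_{P\in\mathcal P}\alpha_P\,e_Pe_P^{\mathsf T}.$$

By Lemma 2.1, compute a rational matrix $\tilde M$ whose entries are within $\eta=\sigma/(16\Lambda^2)$ of those of $M$. By linear programming, find $z\in\mathbb R^{\mathcal S}$ and $a\in\mathbb R$ with
$$z\cdot e_\emptyset=1,\qquad\|z\|_1\le\Lambda,\qquad\|\tilde Mz-ae_\emptyset\|_\infty\le\eta\Lambda,\tag{2}$$
and output $a$. This takes the stated time.

We first show that (2) is feasible. By Fact 4.6, the map $\sum_P\beta_Pe_P\mapsto\beta_\emptyset$ is well defined on the span of the $e_P$, and has norm at most $\Lambda$ with respect to $\|\cdot\|_\infty$. By the Hahn–Banach theorem, it is the inner product with some $z$ having $\|z\|_1\le\Lambda$. This $z$ satisfies $z\cdot e_\emptyset=1$ and $Mz=\alpha_\emptyset e_\emptyset$. So $(z,\alpha_\emptyset)$ solves (2).

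Now let $(z,a)$ be any solution. The vector
$$Mz-ae_\emptyset=(\alpha_\emptyset-a)e_\emptyset+\sum_{P\ne\emptyset}\alpha_P(z\cdot e_P)e_P$$
has maximum norm at most $2\eta\Lambda$. Applying Fact 4.6 again gives $|\alpha_\emptyset-a|\le2\eta\Lambda^2=\sigma/8$. □

Since $\omega_h(\emptyset)=1$, at most two such estimates give $\Delta_h(A,i)$ within $\sigma/4$ whenever $|A|\le N$.

**Fact 4.8** Let $\Pr[\rho]\ge\theta$ and $h=f^\rho$, and assume accurate estimates. If $h\equiv1$, then COVER($\rho$) returns $\emptyset$. Otherwise it returns a nonempty set $A$ with $|A|\le N$ and $\omega_h(A)<\theta$.

**Proof:** If $h\equiv1$, all the values $\Delta_h$ vanish, and the claim is clear. Otherwise $h$ is nonconstant, because $\Pr[\rho]>0$.

Let $\mu_j=\mu(h_A)$ at the time when $|A|=j$, and suppose that a variable $i$ is then added. Put $\Delta^*=\max_{i'}\Delta_h(A,i')$. We have both $\Delta_h(A,i)\ge\sigma/2$ and $\Delta_h(A,i)\ge\Delta^*-\sigma/2$, so $\Delta_h(A,i)\ge\Delta^*/2$. Also $h_A$ is nonconstant, so Fact 4.5 gives $\mu_{j+1}\le\mu_j-c\mu_j(1-\mu_j)$ with $c=1/(2d^2)$. The odds $o_j=\mu_j/(1-\mu_j)$ therefore satisfy
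$$\frac{o_{j+1}}{o_j}\le\frac{1-c(1-\mu_j)}{1+c\mu_j}\le1-\frac c{1+c}\le e^{-1/(3d^2)} .$$
Consequently, whenever a variable is added at time $j$,
$$\frac\sigma2\le\omega_h(A)=\frac{\mu_j}{\mu_0}\le\frac{o_j}{o_0(1-\mu_0)}\le2^de^{-j/(3d^2)} .$$
This forces $j\le N-1$, so $|A|\le N$ throughout.

At the return, $\Delta_h(A,i)<\sigma$ for all $i$. If $h_A\equiv0$, then $\omega_h(A)=0$. Otherwise $h_A\le h$ is nonconstant, and Fact 4.5 gives $\sigma>\omega_h(A)2^{-d}/d^2$. In both cases $\omega_h(A)<\theta<1$, which also shows that $A\ne\emptyset$. □

**Fact 4.9** Let $\mathrm{Term}(g)\subseteq\mathrm{Term}(f)$ and $r=\Pr[g(v)=0]\ge\epsilon/2$, and assume accurate estimates. Then SEARCH($g$) returns a set $T$ with $f(T)=1$, $g(T)=0$ and $\Pr[T\subseteq v]\ge\theta$.

**Proof:** A node that is not discarded has $q\ge\theta$, so Fact 4.8 applies to it. If the search ends there, then $f^\rho\equiv1$, and hence $f(T)=1$. The other two conclusions follow from $q\ge\theta$ and the monotonicity of $g$. It remains to show that the search does return a set.

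Choose a term $t$ of $f$ with $\Pr[g(v)=0,\ t\subseteq v]\ge r/k$. For a node $(T,Z,\ell)$, put $s=\Pr[g(v)=0,\ t\subseteq v,\ v\cap Z=\emptyset]$. Call the node *promising* if
$$T\subseteq t,\qquad Z\cap t=\emptyset,\qquad s\ge2^{-|Z|}\,\frac rk,\qquad \frac sq\ge\frac{2^{|Z|}(8/7)^\ell}{k}.$$
The root is promising. At a promising node $s\le q$, so $2^{|Z|}(8/7)^\ell\le k=2^d$. Thus $\ell<6d$ and $q\ge s\ge r/k^2\ge2\theta$, and the node is not discarded. We show that it has a promising child unless the search ends there.

Suppose step 3 splits on $i$, so that $p_i\le1/4$. If $i\in t$, adding $i$ to $T$ preserves $s$ and does not increase $q$. If $i\notin t$, adding $i$ to $Z$ divides $q$ by at least 4. It divides $s$ by at most 2, because deleting $i$ from a vector preserves all the conditions defining $s$ and keeps the vector positive. In either case the child is promising.

Suppose step 4 applies, so that $p_i>1/8$ for every free $i$. If $A$ were disjoint from $t$, then for $h=f^\rho$ we would have
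$$\omega_h(A)\ge2^{-|t-T|}/\mu(h)=\Pr[t\subseteq v\mid\rho]\ge s\ge2\theta,$$
contrary to Fact 4.8. So there is an $i\in A\cap t$. Adding it to $T$ preserves $s$ and multiplies $q$ by at most $7/8$. This child is promising.

Each child fixes one more variable, so the tree is finite. If the search never returned a set, it would contain an infinite path of promising nodes, which is impossible. □

**Proof of Lemma 4.4:** The loop is entered only if $\Pr[g(v)=0]\ge\epsilon/2$, and left only if $\Pr[g(v)=0]<\epsilon$. In each iteration Fact 4.9 supplies a set $T$. Every $T'\subseteq T$ has $\Pr[T'\subseteq v]\ge\theta$, so by Fact 4.8, COVER($T',\emptyset$) is empty exactly when $f(T')=1$. The deletions therefore reduce $T$ to a term of $f$. Since $g$ vanishes on it, this term is new. So there are at most $k$ iterations. □

**Lemma 4.10** LEARN2 can be run within the time bounds of Theorem 3.2 so that all its estimates are accurate with probability at least $1-\delta$.

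**Proof:** Suppose first that the estimates are accurate. Give each node of SEARCH the value $N^{-\ell}q$. The root has value at most 1, and the values of the children of a node sum to at most its own value. A node that is not discarded has value at least $\theta N^{-6d}$. So there are at most $N^{6d}/\theta$ such nodes at each of the $n+1$ depths, and each has at most $N$ children.

By Lemma 4.4 and Fact 4.8, the total number of estimates is then at most some $Q$ polynomial in $n$, $1/\sigma$ and $N^d$. Give each estimate failure probability $\delta/Q$. The probability that any estimate fails is at most $\delta$. Since $D\ge d$, Lemma 2.1 and Fact 4.7 show that an accurate run takes time polynomial in $n$, $1/\sigma$, $N^D$ and $\ln(1/\delta)$. We stop any run that exceeds this time.

Finally, $1/\sigma=2^{O(d)}/\epsilon$. With $u=\ln(1/\epsilon)/d$ we have $N=O(d^3(1+u))$. In case (a), the inequality $\ln(1+u)\le u$ gives
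$$D\ln N=O(d\ln d+\ln(1/\epsilon)).$$
In case (b), the inequality $\ln^2(1+u)\le u$ gives
$$D\ln N=O(d\ln^2N)=O(d\ln^2d+\ln(1/\epsilon)).$$
These are the required bounds. □

**Proof of Proposition 3.3:** Let $f$ be the disjunction of the variables in a uniformly random $b$-element set $S$, and suppose the algorithm uses at most $R$ examples. A successful hypothesis has $\mu(g)>\mu(f)/2\ge1/4$. Its first shortest term therefore has at most $\log(4k)$ variables, and this term meets $S$ because $g\le f$. So with probability at least $3/4$, the first shortest term of the output has both properties.

Now give the algorithm uniform vectors from $\{0,1\}^n$ instead. Its output is independent of $S$, so the same event has probability at most $b\log(4k)/n\le1/4$. A uniform vector and a positive example have total variation distance $2^{-b}$. Hence $R\,2^{-b}\ge1/2$. □

## References

[1] D. Angluin. Queries and concept learning. *Machine Learning* 2, 1988.

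[2] G. Blanc, J. Lange, M. Qiao and L.-Y. Tan. Properly learning decision trees in almost polynomial time. *FOCS*, 2021.

[3] G. Blanc, J. Lange and L.-Y. Tan. Top-down induction of decision trees: rigorous guarantees and inherent limitations. *ITCS*, 2020.

[4] S. Chen and A. Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. *STOC*, 2019.

[5] A. De, I. Diakonikolas and R. Servedio. Learning from satisfying assignments. *SODA*, 2015.

[6] V. Feldman. Learning DNF expressions from Fourier spectrum. *COLT*, 2012.

[7] M.-H. Foroughmand-Araabi and S. Goliaei. Non-evolvability of monotone DNF under the uniform distribution. arXiv:2611.39749, 2026.

[8] A. Knop, S. Lovett, S. McGuire and W. Yuan. Log-rank and lifting for AND-functions. *STOC*, 2021.

[9] M. Liśkiewicz, M. Lutter and R. Reischuk. Proper learning of k-term DNF formulas from satisfying assignments. ECCC TR17-114, 2017.

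[10] L. Lovász and M. Saks. Communication complexity and combinatorial lattice theory. *J. Comput. System Sci.* 47, 1993.

[11] A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. *FOCS*, 2013.

[12] R. O'Donnell, M. Saks, O. Schramm and R. Servedio. Every decision tree has an influential variable. *FOCS*, 2005.

[13] R. O'Donnell and R. Servedio. Learning monotone decision trees in polynomial time. *SIAM J. Comput.* 37, 2007.

[14] T. Ohguro and A. Maruoka. A learning algorithm for monotone k-term DNF. *RIMS Kôkyûroku* 731.

[15] Y. Sakai and A. Maruoka. Learning monotone log-term DNF formulas. *COLT*, 1994.

[16] N. Sauer. On the density of families of sets. *J. Combin. Theory Ser. A* 13, 1972.

[17] R. Servedio. On learning monotone DNF under product distributions. *Information and Computation* 193, 2004.

[18] L. Valiant. A theory of the learnable. *Comm. ACM* 27, 1984.

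[19] K. Verbeurgt. Learning DNF under the uniform distribution in quasi-polynomial time. *COLT*, 1990.

[20] A. Wigderson and A. Yehudayoff. Population recovery and partial identification. *FOCS*, 2012.
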